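# Mean Value and Minimax Theorems for Inexact First Order Convex Approximations. Sharp Constants and Superreflexivity

Claude

*Autonomous unpublished manuscript*

Eine stetige Funktion auf einem Banachraum besitze in jedem Punkt eine bezüglich der Richtung gleichmäßige konvexe Approximation erster Stufe, welche die Zuwächse um höchstens $\omega\|h\|$ überschätzt; Halbstetigkeit wird nicht verlangt. Ein Mittelwertsatz für $k$-parametrige Familien liefert auf jedem $k$-dimensionalen Minimaxniveau Subgradienten, deren Normen asymptotisch höchstens $k\omega$ sind. Im unendlichdimensionalen separablen Hilbertraum ist $\sqrt k$ der beste Faktor. In einem separablen Banachraum ist der Faktor $k$ genau dann für alle $k$ optimal, wenn der Raum nicht superreflexiv ist.

Пусть непрерывная функция на банаховом пространстве имеет в каждой точке равномерную по направлениям выпуклую аппроксимацию первого порядка, завышающую приращения не более чем на $\omega\|h\|$; полунепрерывность не требуется. Теорема о среднем для $k$-параметрических семейств даёт на каждом $k$-мерном минимаксном уровне субградиенты, нормы которых асимптотически не превосходят $k\omega$. В бесконечномерном сепарабельном гильбертовом пространстве наилучший множитель равен $\sqrt k$. В сепарабельном банаховом пространстве множитель $k$ неулучшаем при всех $k$ тогда и только тогда, когда пространство не суперрефлексивно.

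Let a continuous function on a Banach space have at each point a first order convex approximation, uniform in the direction, which overestimates the increments by at most $\omega\|h\|$. No semicontinuity of the approximations is required. A mean value theorem for $k$-parameter families yields, at every $k$-dimensional minimax level, subgradients whose norms are asymptotically at most $k\omega$. In the infinite-dimensional separable Hilbert space the best factor is $\sqrt k$. In a separable Banach space the factor $k$ is optimal for all $k$ if and only if the space is not superreflexive.

## 1. Introduction

A first order convex approximation $\varphi_x$ of a function $f$ at a point $x$, in the sense of IOFFE [9], can be chosen in many ways. This freedom costs nothing at a local minimum, where $0\in\partial\varphi_x(0)$ for every choice. For his mean value theorem, STUDNIARSKI [18] needed the same inclusion at a local maximum of a function of one variable. He obtained it by assuming upper semicontinuity of $\varphi_x$ in $x$, and used the function $-|x|$ to show that it can fail otherwise. Such a maximum is the simplest mountain pass. We ask what approximations chosen independently at different points can tell about minimax levels of any dimension.

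We work with approximations which are uniform in the direction. In place of semicontinuity we assume a bound $\omega$ on their *defect*, the relative amount by which they may overestimate an increment (see (3) below). For a Banach space $X$ and $k\ge1$, let $A_k(X)$ be the least constant with the following property: whenever a continuous $f:X\to\mathbf R$ has approximations of defect $\omega>0$ at all points and $c$ is a $k$-dimensional minimax value of $f$, there are $x_n\in X$ and $x_n^*\in\partial\varphi_{x_n}(0)$ with
$$f(x_n)\to c,\qquad \limsup\|x_n^*\|\le A_k(X)\,\omega .$$
Our main result (Theorem 2) says that this constant is finite, and that in infinite dimensions it grows with $k$ at a rate which depends on the geometry of the space:

- $A_k(X)\le k$ for every $X$, with equality if $X$ is not superreflexive;
- $A_k(X)\ge\sqrt k$ for every infinite-dimensional $X$, with equality for $X=\ell_2$;
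- $A_k(X)=O(k^\alpha)$ for some $\alpha<1$ if $X$ is separable and superreflexive.

The upper bounds follow from a mean value theorem for $k$-parameter families of points (Theorem 1). For $k=0$ it is a decrease principle of the kind known from CLARKE and LEDYAEV [4]. The lower bounds follow from a construction which hides a saddle point from the approximations. Theorem 1 includes the case $\omega=0$, but the case $\omega>0$, which is our subject, cannot be reduced to it by a Lipschitz perturbation (Corollary 2).

The minimax theory of AMBROSETTI and RABINOWITZ [1] was extended to locally Lipschitzian functions by CHANG [3], and to continuous functions in [5, 10, 13]. The generalized gradient and the weak slope used there control a function on a whole neighbourhood, whereas $\varphi_x$ only controls increments from $x$. We know of no earlier minimax estimate in terms of inexact pointwise approximations.

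Several of our tools have known sources. The descents of Section 2 are a finite-dimensional version of the deformations which define the weak slope [5]. The induction over skeleta is that of selection theory [14], and Proposition 2 follows Goursat's method of nested sets. Assertion (13) was suggested by the propagation of microsupports [12]. The branching of level lines at points with nonzero gradient, which underlies Section 4, is studied in the plane in [8].

Throughout, $X$ is a real Banach space. We write $d$ for distances, $B(A,r)$ for the open $r$-neighbourhood of a set or point, $\operatorname{Lip}u$ for the Lipschitz constant, and $t_+=\max\{t,0\}$. All maps of polyhedra and all homotopies are continuous. For a continuous sublinear $\varphi$ we put
$$m(\varphi)=\min\{\|x^*\| \mid x^*\in\partial\varphi(0)\}=-\inf\{\varphi(h)\mid \|h\|\le1\}.\tag{1}$$
Let $K$ be a compact polyhedron of dimension at most $k$, let $\gamma_0$ map a closed set $K_0\subset K$ into $X$, and let $\Gamma$ be the set of its extensions $K\to X$. We call
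$$c=\inf_{\gamma\in\Gamma}\ \max_K f\circ\gamma\tag{2}$$
a *$k$-dimensional minimax value* if $c$ is finite and $f\circ\gamma_0<c$ on $K_0$. Mountain pass values correspond to $k=1$.

## 2. Inexact convex approximations and descents

Let $U\subset X$ be open, $f:U\to\mathbf R$ continuous and $\omega\ge0$. A continuous sublinear function $\varphi$ is a first order convex approximation *of defect $\omega$* for $f$ at $x$ if, as $h\to0$,
$$\varphi(h)-\omega\|h\|-o(\|h\|)\le f(x+h)-f(x)\le\varphi(h)+o(\|h\|).\tag{3}$$

**Remarks:** 1. The second inequality is Ioffe's condition, taken uniformly in the direction. The uniformity is automatic for locally Lipschitzian functions in finite dimensions. The number $\omega$ need not be the least possible.

2. Let $\varphi$ be such an approximation at $z$. Let $\|h\|=1$, $\varphi(h)<-\sigma''$ and $\omega'>\omega$. Apply (3) to the increments $y-z+th$ and $y-z$ and use subadditivity. This gives
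$$f(y+th)\le f(y)+\omega'\|y-z\|-\sigma''t\tag{4}$$
whenever $\|y-z\|$ and $t\ge0$ are small enough.

**Examples:** 1. Call $x^*\in X^*$ an *$\varepsilon$-derivative* of $f$ at $x$ if
$$|f(x+h)-f(x)-\langle x^*,h\rangle|\le\varepsilon\|h\|+o(\|h\|).$$
Then $\varphi=x^*+\varepsilon\|\cdot\|$ has defect $2\varepsilon$, and $m(\varphi)=(\|x^*\|-\varepsilon)_+$.

2. In the counterexample of [18], $f(x)=-|x|$ and each $\varphi_x$ is one of the functions $h\mapsto\pm h$. These approximations have defect $2$, and $m(\varphi_x)=1$ everywhere.

Fix an integer $k\ge0$. The letter $K$ always denotes a compact polyhedron of dimension at most $k$. A *descent* of $\gamma:K\to U$ for $f$, with rate $\lambda>0$, duration $r$ and tolerance $\theta>0$, is a homotopy $\eta:K\times[0,r]\to U$ such that $\eta(\cdot,0)=\gamma$ and
$$\|\eta(p,t)-\gamma(p)\|\le t+\theta,\qquad f(\eta(p,t))\le f(\gamma(p))-\lambda t+\theta .\tag{5}$$
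We say that $\lambda$ is a *$k$-rate* of $f$ on an open set $W\subset U$ if such descents exist for all $K$, all $\gamma:K\to W$, all $r<d(\gamma(K),X\setminus W)$ and all $\theta>0$.

The following facts are immediate. A $k$-rate on $W$ is a $k$-rate on every open subset of $W$. Positive numbers smaller than a $k$-rate are $k$-rates, and so is a finite supremum of $k$-rates. If $\operatorname{Lip}u<\lambda$, then $\lambda-\operatorname{Lip}u$ is a $k$-rate of $f+u$.

A descent can also be *cut off*. Let $\gamma:K\to U$, let $\chi:K\to[0,1]$ be continuous, and suppose only that $d(\gamma(\operatorname{supp}\chi),X\setminus W)>r$. Take a descent $\eta$ on a sufficiently small polyhedral neighbourhood of $\operatorname{supp}\chi$. Then $\eta(p,\chi(p)t)$, extended by $\gamma(p)$, satisfies (5) with $\chi(p)t$ in place of $t$ on the right-hand sides.

If $X$ is separable and reflexive, a *test function* means a Fréchet differentiable Lipschitz function on $X$. In other spaces it means any Lipschitz function. In both cases every convex $\lambda$-Lipschitz function $\psi$ is a uniform limit of $\lambda$-Lipschitz test functions. Indeed, in the first case $X$ has an equivalent Fréchet differentiable norm $|\cdot|$ (see [6]), and we may take
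$$\psi_j(y)=\min_v\{\psi(y-v)+j|v|^2\}.$$
This convex function is differentiable because a differentiable function touches it from above at each point.

Let $g:U\to\mathbf R$ be continuous. A *cell* for $g$ is a map $\gamma$ of a closed Euclidean ball $E$ of dimension at most $k$ into $U$ such that $g\circ\gamma<0$ on $\partial E$. In dimension zero there is no condition. A *lowering* of $\gamma$ is a homotopy of cells for $g$ which starts at $\gamma$ and ends at a map into $\{g<0\}$. A map or homotopy is *$\rho$-small* for $g$ if its image has diameter at most $\rho$ and $g\le\rho$ on this image.

**Proposition 1:** *Let $W\subset U$ be open, $\gamma:K\to W$, $\lambda>0$ and $0<r<d(\gamma(K),X\setminus W)$. Suppose that there are $C\ge1$ and $\rho_0>0$ with the following property: for every $\lambda$-Lipschitz test function $\psi$ and every $\rho\in\,]0,\rho_0]$, each $\rho$-small cell for $g+\psi$ with image in $W$ has a $C\rho$-small lowering. Then $\gamma$ has descents for $g$ with rate $\lambda$, duration $r$ and any tolerance $\theta>0$.*

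**Proof:** Put $M=(3C)^{k+1}$ and
$$G(p,t,y)=g(y)-g(\gamma(p))+\lambda\max\{t,\|y-\gamma(p)\|\}-\theta/2 .$$
Divide $[0,r]$ by points $t_i=i\tau$ and let $\rho=\lambda\tau$. Take $\tau$ so small that
$$M\rho\le\rho_0,\qquad \tau+(M+1)\rho\le\theta/2,\qquad r+M\rho<d(\gamma(K),X\setminus W).$$
We construct $\eta$ on the successive intervals so that $\eta_i=\eta(\cdot,t_i)$ satisfies
$$G(p,t_i,\eta_i(p))<0,\qquad \|\eta_i(p)-\gamma(p)\|\le t_i+(M+1)\rho .\tag{6}$$
This holds for $\eta_0=\gamma$.

Given $\eta_i$, choose $\mu>0$ such that $G(p,t_i,\eta_i(p))<-(k+1)\mu$ on $K$. The function $G(p,t_{i+1},y)-g(y)$ is convex and $\lambda$-Lipschitz in $y$, and it is continuous in $p$ uniformly in $y$. Hence, in a fine enough triangulation of $K$, every $j$-simplex $\Delta$ has two properties. The sets $\gamma(\Delta)$ and $\eta_i(\Delta)$ have diameter at most $\rho$. Moreover, there is a $\lambda$-Lipschitz test function $\psi_\Delta$ for which $g_\Delta=g+\psi_\Delta$ satisfies
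$$(k-j)\mu\le g_\Delta(y)-G(p,t_{i+1},y)\le(k-j+1)\mu\qquad(p\in\Delta,\ y\in U).\tag{7}$$
It follows that $g_\Delta\le g_{\Delta'}$ for each face $\Delta'$ of $\Delta$, and that $\eta_i|_\Delta$ is $\rho$-small for $g_\Delta$.

By induction on $j$ we define $\eta$ on the prism $\Delta\times[t_i,t_{i+1}]$ so that it is $(3C)^{j+1}\rho$-small for $g_\Delta$ and maps the top of the prism into $\{g_\Delta<0\}$.

Call $\Delta$ idle if $\|\eta_i(p)-\gamma(p)\|\ge t_{i+1}$ for all $p\in\Delta$. The idle simplices form a subcomplex. On them $G(p,t_{i+1},\eta_i(p))=G(p,t_i,\eta_i(p))$, so $g_\Delta\circ\eta_i<0$ by (7). There we keep $\eta$ constant in $t$.

If $\Delta$ is not idle, the map already defined on the bottom and sides of the prism is a $3(3C)^j\rho$-small cell for $g_\Delta$. Its image contains a point at distance less than $r$ from $\gamma(K)$, so it lies in $W$. Take a $(3C)^{j+1}\rho$-small lowering of this cell. There is a homeomorphism of $E\times[0,1]$ onto the prism which carries $E\times\{0\}$ onto the bottom and sides, and the rest of the boundary onto the top. It turns the lowering into the required extension.

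For $t\in[t_i,t_{i+1}]$ we now have
$$G(p,t_{i+1},\eta(p,t))\le M\rho,\qquad \|\eta(p,t)-\gamma(p)\|\le t_{i+1}+(M+1)\rho .$$
The first inequality follows from (7). The second follows from (6) on idle simplices and from the diameter bounds on the others. These inequalities give (5) for $g$. Also $G(p,t_{i+1},\eta_{i+1}(p))<0$ by (7), so (6) holds for $i+1$ ■

**Proposition 2:** *Suppose that $\lambda>0$ is not a $k$-rate of $f$ on an open set $W\subset U$, and let $\lambda'>\lambda$. Then there exist $z\in W$, positive numbers $r_n\to0$, $\lambda'$-Lipschitz test functions $u,u_n$ with $\operatorname{Lip}(u_n-u)\to0$, and cells $\gamma_n$ for $g_n=f+u_n$, such that*

a) *$\|y-z\|\le o(r_n)$ and $g_n(y)\le o(r_n)$, uniformly for $y$ in the image of $\gamma_n$;*

b) *$\gamma_n$ has no $nr_n$-small lowering.*

**Proof:** Choose $\delta_n\in\,]0,1]$ with $\sum\delta_n\le\lambda'-\lambda$. We construct $u_n$, $\gamma_n$ and $R_n\le n^{-2}$ such that $\gamma_n$ is $\delta_nR_n$-small and has no $7n^2R_n$-small lowering. We write $Y_n$ for the image of $\gamma_n$ and put $W_n=B(Y_n,3R_n)$.

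Some $\gamma:K\to W$ lacks a descent with rate $\lambda$, some duration $r<d(\gamma(K),X\setminus W)$ and some tolerance. Fix $r'$ strictly between $r$ and this distance. The hypothesis of Proposition 1 must fail on $B(\gamma(K),r')$ for $C=7/\delta_1$ and every $\rho_0$. This gives a $\lambda$-Lipschitz test function $u_1$, a cell $\gamma_1$ and a number $R_1=\rho/\delta_1$. If $\rho_0$ is small, then $R_1\le1$ and $\overline{W_1}\subset W$.

Let $\gamma_n$ be given. A descent of $\gamma_n$ for $g_n$ with rate $\delta_n$, duration $2R_n$ and small enough tolerance would be a $7R_n$-small lowering, so it does not exist. Apply Proposition 1 in the same way to $g_n$ on $B(Y_n,5R_n/2)$, with $C=7(n+1)^2/\delta_{n+1}$ and $\rho_0$ small. We get $u_{n+1}$, $\gamma_{n+1}$ and $R_{n+1}$ with $\operatorname{Lip}(u_{n+1}-u_n)\le\delta_n$ and $\overline{W_{n+1}}\subset W_n$.

The sets $W_n$ shrink to a point $z\in W$, and $Y_n\subset B(z,4R_n)$. Put $r_n=nR_n$ and $u=\lim(u_n-u_n(0))$. Convergence in the Lipschitz seminorm preserves Fréchet differentiability, so $u$ is a test function ■

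In each use of Proposition 2 we shall contradict b) by constructing $O(r_n)$-small lowerings for infinitely many $n$. The tolerances of all descents involved are taken to be $o(r_n)$, and so small that strict inequalities on compact sets are preserved.

**Proposition 3:** *If $\lambda$ is a $k$-rate of $f$ on a neighbourhood of each point of an open set $W\subset U$, then it is a $k$-rate on $W$.*

**Proof:** Otherwise some smaller number is not a $k$-rate on $W$, and Proposition 2 applies with $\lambda'<\lambda$. For large $n$, the cell $\gamma_n$ has a descent for $f$ with rate $\lambda$ and duration $r_n$. This is an $O(r_n)$-small lowering for $g_n$ ■

## 3. The mean value theorem

**Theorem 1:** *Let $U\subset X$ be open and $f:U\to\mathbf R$ continuous. Suppose that $f$ has at each $x\in U$ a first order convex approximation $\varphi_x$ of defect $\omega$ with $m(\varphi_x)\ge\sigma>0$. Then the following numbers are $k$-rates of $f$ on $U$:*

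a) *$\sigma-k\omega$, if $\sigma>k\omega$;*

b) *$\sqrt{\sigma^2-k\omega^2}$, if $X$ is a separable Hilbert space and $\sigma^2>k\omega^2$;*

c) *$(\sigma^q-kL^q\omega^q)^{1/q}$, if $X$ is separable, its modulus of convexity is at least $c_0\varepsilon^{q'}$, and $\sigma^q>kL^q\omega^q$. Here $q'\ge2$, $0<c_0\le1/2$, $1/q+1/q'=1$ and $L=(2c_0)^{-1/q'}$.*

**Proof:** We use induction on $k$, and begin with a construction common to all cases.

Suppose that Proposition 2 has been applied and that $\sigma'>\lambda'$ is a $(k-1)$-rate on $U$. Fix $s>0$. Apply to $\gamma_n|_{\partial E}$ a descent for $f$ with rate $\sigma'$ and duration $sr_n$. It stays in $\{g_n<0\}$. Extend it to a homotopy of $\gamma_n$ by retracting the cylinder over $E$ onto its bottom and sides. This is an $O(r_n)$-small homotopy of cells. Its final cell $\gamma_n^s$ satisfies
$$\|y-z\|\le sr_n+o(r_n),\qquad g_n(y)\le o(r_n)\qquad\text{for }y\in\gamma_n^s(E),\tag{8}$$
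$$g_n(y)\le-\sigma'sr_n+u(y)-u(z)+o(r_n)\qquad\text{for }y\in\gamma_n^s(\partial E).\tag{9}$$
In particular, $g_n\le-(\sigma'-\lambda')sr_n+o(r_n)$ on $\gamma_n^s(\partial E)$.

*Case* a). Let $k\ge1$ and let $\sigma'\in\,]\omega,\sigma]$ be a $(k-1)$-rate on $U$. We claim that $\sigma'-\omega$ is a $k$-rate.

If not, Proposition 2 applies with some $\lambda'<\sigma'-\omega$. Choose $\omega'>\omega$ with $\lambda'+\omega'<\sigma'$, and choose $\sigma''\in\,]\lambda',\sigma[$. By (1) and (4), there is a unit vector $h$ such that
$$g_n(y+th)\le g_n(y)+\omega'\|y-z\|-(\sigma''-\lambda')t$$
for all $n$, all $y$ near $z$ and all small $t\ge0$. Translate $\gamma_n^1$ by $th$, where $0\le t\le(\omega'+1)r_n/(\sigma''-\lambda')$. By (8) and (9), for large $n$ the boundary stays in $\{g_n<0\}$ and the whole cell ends there. Thus $\gamma_n$ has an $O(r_n)$-small lowering, a contradiction.

For $k=0$ the cells have no boundary. The same translation, applied to $\gamma_n$ itself, works for every $\lambda'<\sigma$. Hence $\sigma$ is a $0$-rate, and a) follows.

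*Cases* b) *and* c). In case b) put $q=q'=2$ and $L=1$. The space is uniformly convex in both cases. If $\|v\|\le1$ and $\|w\|=\|\xi\|=\langle\xi,w\rangle=1$, then
$$\langle\xi,v\rangle_+^{q'}+\big(d(v,\mathbf R_+w)/L\big)^{q'}\le1 .$$
In case b) this is the theorem of Pythagoras. In case c) it follows from $d(v,\mathbf R_+w)\le1$ and
$$\langle\xi,v\rangle\le\|v+w\|-1\le1-2c_0\|v-w\|^{q'}.$$
Hölder's inequality now gives, for all $v\in X$,
$$\langle\xi,v\rangle+\omega\,d(v,\mathbf R_+w)\le(\lambda^q+L^q\omega^q)^{1/q}\|v\|\quad\text{if }\|w\|=1,\ \langle\xi,w\rangle=\|\xi\|\le\lambda .\tag{10}$$

Let $\sigma'\le\sigma$ be a $(k-1)$-rate on $U$, and let $\lambda>0$ satisfy $\Phi:=(\lambda^q+L^q\omega^q)^{1/q}<\sigma'$. It suffices to prove that $\lambda$ is a $k$-rate. Let $Z$ be the set of points of $U$ having no neighbourhood on which $\lambda$ is a $k$-rate. It is closed in $U$. By Proposition 3 we must show that it is empty, so suppose that it is not. We shall find points of $Z$ all along a short ray, and use (4) at these points rather than at a single one.

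Choose $\sigma''\in\,]\lambda,\sigma[$, $\omega'>\omega$ and $\kappa>0$ such that $1/\kappa$ is an integer and
$$\Phi+(\omega'-\omega)+2\kappa\omega'<\sigma' .\tag{11}$$
Let $h$ run through a countable dense subset of the unit sphere and $j$ through the positive integers. Consider the set of those $z\in Z$ for which $d(z,X\setminus U)\ge2/j$ and (4) holds whenever $\|y-z\|<1/j$ and $0\le t\le1/j$. These sets are closed in $Z$ and cover it. By Baire's theorem, one of them contains $Z\cap W\neq\emptyset$ for some open $W\subset U$. We fix this $W$ and the corresponding $h$.

Since $\sigma'>\omega$, case a) shows that $f$ has a $k$-rate on $W$. Let $\tau$ be the largest one. Then $0<\tau<\lambda$, because $W$ meets $Z$. Choose $\delta>0$ so small that, with $\lambda'=\tau+\delta$ and $\alpha=3\delta/(\sigma'-\lambda)$,
$$\begin{gathered}(\lambda-\lambda')\kappa>8\delta,\qquad \alpha<\kappa/16,\\ \|v\|,\|w\|\le1\ \text{ and }\ \|v+w\|\ge2-2\delta/\tau\ \text{ imply }\ \|v-w\|\le\kappa/16 .\end{gathered}\tag{12}$$
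The number $\tau+\delta/2$ is not a $k$-rate on $W$, so Proposition 2 applies with this $\lambda'$. Put $\xi=u'(z)$ and choose a unit vector $w$ with $\langle\xi,w\rangle=\|\xi\|\le\lambda'$. For $y,y'$ at distance $O(r_n)$ from $z$ we have
$$u_n(y)-u_n(y')=\langle\xi,y-y'\rangle+o(r_n).$$

We claim that, for all large $n$,
$$d(z+sr_nw,Z)<\kappa r_n\qquad(s=\kappa,2\kappa,\dots,2).\tag{13}$$
Otherwise, for one such $s$ and infinitely many $n$, the ball $D_n=B(z+sr_nw,\kappa r_n)$ lies in $U\setminus Z$. By Proposition 3, $\lambda$ is a $k$-rate on $D_n$.

Start from the cell $\gamma_n^\alpha$, on whose boundary $g_n\le-3\delta r_n+o(r_n)$. Apply to the whole cell a descent for $f$ with rate $\tau$ and duration $sr_n$. This raises $g_n$ by at most $2\delta r_n+o(r_n)$, so it is a homotopy of cells. Its final cell $\gamma'$ satisfies $g_n\circ\gamma'\le2\delta r_n+o(r_n)$.

Let $P=\{p\in E\mid g_n(\gamma'(p))\ge0\}$. For $p\in P$ put $v=(\gamma'(p)-\gamma_n^\alpha(p))/(sr_n)$. By (5) and (8),
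$$\|v\|\le1+o(1),\qquad \langle\xi,v\rangle\ge\tau-o(1).$$
Hence $\|v+w\|\ge2-\delta/\tau-o(1)$, and (12) gives $\|v-w\|\le\kappa/16+o(1)$. Together with (8) and $\alpha<\kappa/16$, this shows that
$$\gamma'(P)\subset B(z+sr_nw,\kappa r_n/4).$$
Choose $\chi:E\to[0,1]$ equal to $1$ near $P$ and such that $\gamma'(\operatorname{supp}\chi)\subset B(z+sr_nw,\kappa r_n/2)$. Apply to $\gamma'$ a descent with rate $\lambda$ and duration $\kappa r_n/4$, cut off by $\chi$. Where $\chi=1$, it decreases $g_n$ by at least $(\lambda-\lambda')\kappa r_n/4-o(r_n)$. By (12) this makes $g_n$ negative there. On $\partial E$, and where $\chi<1$, the function $g_n$ stays negative. We have constructed an $O(r_n)$-small lowering of $\gamma_n$. This contradiction proves (13).

Now let $y\in\gamma_n^1(E)$ and $v=(y-z)/r_n$. Then $\|v\|\le1+o(1)$, and the point of $\mathbf R_+w$ nearest to $v$ has norm at most $2+o(1)$. By (13) there is $z'\in Z\cap W$ with
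$$\|y-z'\|\le r_n\big(d(v,\mathbf R_+w)+2\kappa+o(1)\big).$$
Inequality (4) at $z'$ gives, for $0\le t\le O(r_n)$,
$$g_n(y+th)\le g_n(y)+\omega'\|y-z'\|-(\sigma''-\lambda)t .$$
The sum of the first two terms on the right is at most $O(r_n)$. If $y\in\gamma_n^1(\partial E)$, then by (9) and (10) this sum is at most
$$r_n\big(-\sigma'+\Phi+(\omega'-\omega)+2\kappa\omega'+o(1)\big),$$
which is negative by (11). Translating $\gamma_n^1$ in the direction $h$ by a large enough multiple of $r_n$ therefore completes an $O(r_n)$-small lowering of $\gamma_n$. Hence $Z$ is empty ■

The passage to minimax values is the usual application of Ekeland's principle (cf. [2]).

**Proposition 4:** *If $c$ is a $k$-dimensional minimax value of a continuous function $f:X\to\mathbf R$, then for every $\varepsilon>0$ the function $f$ has no $k$-rate on $\{|f-c|<\varepsilon\}$.*

**Proof:** Suppose that $\lambda$ is such a rate. We may assume that $f\circ\gamma_0<c-\varepsilon$. Put $I(\gamma)=\max f\circ\gamma$. Ekeland's principle, applied to $\Gamma$ with the uniform metric, gives $\gamma$ with $I(\gamma)<c+\varepsilon$ and
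$$I(\gamma')\ge I(\gamma)-\tfrac\lambda2\|\gamma'-\gamma\|_\infty\qquad(\gamma'\in\Gamma).$$
Choose $\chi$ equal to $1$ where $f\circ\gamma\ge c-\varepsilon/4$ and to $0$ where $f\circ\gamma\le c-\varepsilon/2$. A descent of small duration $r<\varepsilon/(4\lambda)$, cut off by $\chi$, ends at some $\gamma'\in\Gamma$ with
$$\|\gamma'-\gamma\|_\infty\le r+\theta,\qquad I(\gamma')\le I(\gamma)-\lambda r+\theta .$$
For small $\theta$ this is a contradiction ■

## 4. Hidden saddle points

We shall replace a nondegenerate saddle by a thin valley and a thin ridge which issue from a point on a steep slope. Across each of them there is a saddle in one dimension fewer, and the operation can be repeated. The slopes created in the successive steps add up. The defects do not, because the steps take place on different scales.

On $\mathbf R^n$, $\varepsilon$-derivatives are taken with respect to the norm $\|\cdot\|_\infty$, and $|\cdot|$ denotes the Euclidean norm. Let $S\subset\mathbf R^n$ and $0<\delta<1$. We call a function $F$ *$(S,\delta)$-good* at $x$ if at least one of the following holds:

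(i) $F$ is differentiable at $x$, and $\nabla F(x)$ is within Euclidean distance $\delta$ of $S$;

(ii) $F$ has at $x$ a $(\frac12+\delta)$-derivative $\xi$ with $|\xi|\ge1/\delta$.

We call $S$ *$k$-realizable* if, for every $\delta$ and every nondegenerate quadratic form $Q$ with $k$ negative eigenvalues, there is a compactly supported Lipschitz function $D$ such that $Q+D$ is $(S,\delta)$-good everywhere. The whole space is $k$-realizable, with $D=0$.

Fix $a,b>0$ with $a+b=1$.

**Proposition 5:** *Let $1\le k\le n-1$. If $S_-\subset\mathbf R^{n-1}$ is $(k-1)$-realizable and $S_+\subset\mathbf R^{n-1}$ is $k$-realizable, then*
$$S=\big(\,]-\infty,-a]\times S_-\big)\cup\big([b,\infty[\,\times S_+\big)$$
*is $k$-realizable.*

**Proof:** Fix $Q$ and $\delta<\min\{a,b\}/3$, and put $M=1/\delta$. We shall construct an $(S,3\delta)$-good function. Write $x=(t,x')=(t,y,z)$ with $t,y\in\mathbf R$ and $z\in\mathbf R^{n-2}$.

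Let $\mathcal H$ be the set of positively homogeneous functions of degree one which are $C^1$ and have nonzero gradient outside the origin. By Euler's identity, it corresponds to the open subset of $C^1(S^{n-1})$ consisting of the functions with regular value $0$. The nondegenerate quadratic forms $Q'$ of index $k$ form a connected set. Hence all the functions $Q'(x)/|x|$ lie in one component $\mathcal H_k$ of $\mathcal H$.

*Step 1: the valley and the ridge.* Choose a smooth function $\phi(y)=y+\beta(y)$ with $\operatorname{supp}\beta\subset[-\delta,\delta]$ and exactly two critical points $y_+<y_-$: a nondegenerate maximum with value $b$, and a nondegenerate minimum with value $-a$. Then $-a-\delta\le\beta\le b+\delta$.

Choose a smooth $\psi:\mathbf R\to[-1,1]$, supported in $[-1,1]$ and equal to $\pm1$ near $y_\pm$, with $\psi'\phi'\ge0$. For $0\le\mu\le M$ put $\beta_\mu=\beta+\mu\psi$. The function $y+\beta_\mu(y)$ has the same critical points as $\phi$, with values
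$$c_+(\mu)=b+\mu,\qquad c_-(\mu)=-a-\mu .$$

Let $J$ be a diagonal matrix of order $n-2$ with entries $\pm1$, of which $k-1$ are negative. Put $R(x)=\langle Jz,z\rangle/|x|$, and let $V$ denote differentiation along the field $(0,0,Jz)$. Then
$$VR\ge|z|^2/|x|,\qquad |\partial_yR|\le\tfrac12 .$$
Choose a smooth compactly supported $\chi:\mathbf R^{n-2}\to[0,1]$, equal to $1$ for $|z|\le1$, with $|\nabla\chi|\le1/(2M+4)$. Define
$$W_\mu(x)=y+R(x)+t\,\chi(z/t)\,\beta_\mu(y/t),$$
where the last term is taken to be zero for $t\le0$.

The $V$-derivative of the last term is at most $|z|/2$ in modulus. It vanishes unless $|z|\ge t\ge|y|$, and there $VR\ge|z|/\sqrt3$. Thus $VW_\mu>0$ for $z\ne0$. The function $h_\mu(t,y)=W_\mu(t,y,0)$ has exactly four zeros on the unit circle, all simple. Consequently $W_\mu\in\mathcal H$.

In fact $W_\mu\in\mathcal H_k$. To see this, take $C\ge\max|h_\mu|$ on the circle and consider
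$$\big(h_\mu(t,y)\,|(t,y)|+C\langle Jz,z\rangle\big)/|x| .\tag{14}$$
This function agrees with $W_\mu$ for $z=0$, and its $V$-derivative is at least $C|z|^2/|x|$. So the segment joining it to $W_\mu$ lies in $\mathcal H$. Next deform $h_\mu$ on the circle to the function $ty$, through functions with four simple zeros. The numerator in (14) has nonzero gradient outside the origin throughout this deformation, and it ends as a quadratic form of index $k$.

The maps $\Sigma_s(x)=(t,y+sR(x),z)$, $0\le s\le1$, are positively homogeneous diffeomorphisms of $\mathbf R^n\setminus\{0\}$. Hence $G_\mu=W_\mu\circ\Sigma_1^{-1}$ belongs to $\mathcal H_k$. It equals $y$ for $t\le0$ and $t\,g_\mu(x'/t)$ for $t>0$, where $g_\mu=G_\mu(1,\cdot)$ has the following properties:

- $g_\mu-y$ is smooth and compactly supported, and $-a-\delta\le g_0-y\le b+\delta$;
- the only critical points of $g_\mu$ are $p_\pm=(y_\pm,0)$, with values $c_\pm(\mu)$, and $g_\mu=g_0\pm\mu$ near them;
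- the quadratic parts $Q_+$ and $Q_-$ of $g_0$ at $p_+$ and $p_-$ are nondegenerate, of index $k$ and $k-1$ respectively.

By compactness there is $c_1>0$, independent of $\mu$, such that
$$|\nabla g_\mu(v)|\ge c_1\min\{1,|v-p_+|,|v-p_-|\}.$$

*Step 2: insertion of the lower-dimensional functions.* Take $D_\pm$ such that $Q_\pm+D_\pm$ is $(S_\pm,\delta)$-good everywhere. Choose $\rho\ge1/(c_1\delta)$ with $\operatorname{supp}D_\pm\subset B(0,\rho)$. For a large number $\Lambda\ge\rho$ and $0\le\nu\le1$ put
$$w_\pm=\Lambda^2v-\Lambda p_\pm,\qquad g_{\mu,\nu}(v)=g_\mu(\Lambda v)+\nu\Lambda^{-2}\big(D_+(w_+)+D_-(w_-)\big).$$
Define $G_{\mu,\nu}(x)=t\,g_{\mu,\nu}(x'/t)$ for $t>0$ and $G_{\mu,\nu}(x)=\Lambda y$ for $t\le0$.

Outside the origin and the two cones $\{(t,tv)\mid t>0,\ |w_\pm|\le\rho\}$, this function is smooth and its gradient has norm at least $1/\delta$.

On the set $|w_\pm|\le\rho$ we have $v=O(1/\Lambda)$ and $g_{\mu,\nu}=c_\pm(\mu)+O(\Lambda^{-2})$. On this set $g_{\mu,\nu}$ also differs from $\Lambda^{-2}(Q_\pm+\nu D_\pm)(w_\pm)$ by a smooth function with gradient $O(1/\Lambda)$.

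In general, if $\eta$ is an $\varepsilon$-derivative of $g$ at $v$, then $(g(v)-\eta\cdot v,\ \eta)$ is an $\varepsilon(1+\|v\|_\infty)$-derivative of $t\,g(x'/t)$ at $(t,tv)$. This follows from the identity
$$\frac{tv+h}{t+\tau}=v+\frac{h-\tau v}{t+\tau}.$$
The $\varepsilon$-derivatives of $Q_\pm+\nu D_\pm$ on $\{|w|\le\rho\}$, for $0\le\varepsilon\le1$, are bounded independently of $\Lambda$. Therefore each of them, say $\eta$, yields an $\varepsilon(1+O(1/\Lambda))$-derivative
$$(c_\pm(\mu),\eta)+O(1/\Lambda)$$
of $G_{\mu,\nu}$ at the corresponding points.

For large $\Lambda$ we draw two conclusions. First, each $G_{\mu,1}$ is $(S,2\delta)$-good outside the origin. Second, each $G_{M,\nu}$ satisfies (ii) outside the origin, with $2\delta$ in place of $\delta$. Indeed, $Q_\pm+\nu D_\pm$ has a $(\frac12+\delta)$-derivative everywhere, and $|c_\pm(M)|\ge1/\delta$.

The function $G_{M,0}(t,x')=G_M(t,\Lambda x')$ belongs to $\mathcal H_k$, and its gradient has norm at least $1/(2\delta)$. Finally,
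$$-(a+2\delta)t_+\le G_{0,1}-\Lambda y\le(b+2\delta)t_+ .$$
Since $a+b=1$, the vector $(\frac{b-a}2,\Lambda,0)$ is a $(\frac12+2\delta)$-derivative of $G_{0,1}$ at the origin. So $G_{0,1}$ is $(S,2\delta)$-good there as well.

*Step 3: passage to $Q$.* Join $G_{M,0}$ to $Q/|x|$ by a polygonal path in $\mathcal H_k$, and multiply this path by a large number $N$. We obtain a polygonal path
$$G_{0,1}\to G_{M,1}\to G_{M,0}\to NG_{M,0}\to\dots\to NQ/|x|$$
of positively homogeneous Lipschitz functions, all $(S,2\delta)$-good outside the origin. Parametrize it as $H_s=\sum_i\theta_i(s)H^i$. Here the $H^i$ are its vertices, and the $\theta_i$ are smooth and are constant for $s\le0$ and for $s\ge1$.

For small $\kappa>0$ put $F(x)=H_{\kappa\log|x|}(x)$ and $F(0)=0$. Then $F=G_{0,1}$ on the unit ball. At a point $x\neq0$, with $s=\kappa\log|x|$, every $\varepsilon$-derivative of $H_s$ becomes one of $F$ after adding
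$$\kappa\sum_i\theta_i'(s)H^i(x)\,x/|x|^2=O(\kappa).$$
So $F$ is $(S,3\delta)$-good everywhere, and it equals $NQ/|x|$ for large $|x|$.

In that region replace $N$ by a smooth nondecreasing function of $|x|$ which starts at $N$ and eventually equals $|x|$. This decreases neither the radial nor the tangential part of the gradient in norm. The resulting function is locally Lipschitzian, is $(S,3\delta)$-good everywhere, and equals $Q$ outside a compact set ■

We now iterate. Fix $k,l\ge1$. Call a finite word in the signs $-,+$ *inner* if it has fewer than $k$ minus signs and fewer than $l$ plus signs; the empty word is inner. A *leaf* is a word which is not inner but becomes inner when its last sign is deleted. Index the coordinates of $\mathbf R^n$ by the inner words $\nu$ and one spare symbol. Then $n\ge k+l$.

For a leaf $e$, let $S_e$ be the set of all $\xi\in\mathbf R^n$ such that
$$\xi_\nu\le-a\ \text{ if $e$ begins with }\nu-,\qquad \xi_\nu\ge b\ \text{ if $e$ begins with }\nu+ .$$
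Put $S=\bigcup_eS_e$.

**Proposition 6:** *Let $\zeta_\nu$ be $n$ linearly independent elements of $X^*$ of norm at most one, indexed like the coordinates. Let*
$$0<\sigma<\inf_{\xi\in S}\Big\|\sum\xi_\nu\zeta_\nu\Big\|,\qquad\varepsilon>\tfrac12 .$$
*Then there is a locally Lipschitzian function $f:X\to\mathbf R$ with a $k$-dimensional minimax value which has, at every point, both an approximation $\varphi_x$ of defect $2\varepsilon$ with $m(\varphi_x)\ge\sigma$ and an $\varepsilon$-derivative of norm at least $\sigma+\varepsilon$.*

**Proof:** We show that $S$ is $k$-realizable by induction from the leaves to the empty word. At a word with $i$ minus signs and $j$ plus signs we work with index $k-i$, in the space of the $n-i-j$ coordinates which are not its proper initial segments. At a leaf we take this whole space. At an inner word we have $1\le k-i\le n-i-j-1$, so Proposition 5 applies, with the coordinate of that word as the first one.

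Let $Q$ be a nondegenerate diagonal form of index $k$, and let $F=Q+D$ be $(S,\delta)$-good everywhere. The operator $T=(\zeta_\nu):X\to\mathbf R^n$ is surjective, and $\|Th\|_\infty\le\|h\|$. Put $f=F\circ T$.

If $\delta$ is small enough, then at each point either $f$ is Fréchet differentiable with $\|f'(x)\|\ge\sigma$, or it has an $\varepsilon$-derivative of norm at least $\sigma+\varepsilon$. In the second case Example 1 supplies $\varphi_x$. In the first case take $\varphi_x=f'(x)$, and lengthen $f'(x)$ by $\varepsilon$ to obtain the $\varepsilon$-derivative.

Let $K$ be a large cube centred at $0$ in the negative coordinate subspace of $Q$. Let $\gamma_0$ be the restriction to $\partial K$ of a linear right inverse of $T$. By Brouwer's theorem, $T\gamma(K)$ meets the positive coordinate subspace for every $\gamma\in\Gamma$, so $c\ge\min D$ in (2). If $K$ is large enough, then $f\circ\gamma_0<\min D$. Thus $c$ is a $k$-dimensional minimax value ■

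## 5. Applications

We use three results on the geometry of Banach spaces.

- By DVORETZKY's theorem [7], every infinite-dimensional Banach space contains almost isometric copies of every finite-dimensional Euclidean space.
- By PISIER's theorem [15], a superreflexive space has an equivalent norm whose modulus of convexity is at least $c_0\varepsilon^{q'}$, for some $c_0>0$ and some finite $q'\ge2$.
- By the theorem of JAMES and of SCHÄFFER and SUNDARESAN ([11, 17]; see [16: Ch. 11]), if $X$ is not superreflexive, then for every $N$ and $\delta>0$ there are $x_1,\dots,x_N$ in its unit ball with
$$\|x_1+\dots+x_j-x_{j+1}-\dots-x_N\|>N-\delta\qquad(j=0,\dots,N).\tag{15}$$

**Theorem 2:** *Let $X$ be a Banach space and $k\ge1$.*

a) *$A_k(X)\le k$. If $X$ is not superreflexive, then $A_k(X)=k$.*

b) *If $X$ is infinite-dimensional, then $A_k(X)\ge\sqrt k$. Moreover, $A_k(\ell_2)=\sqrt k$.*

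c) *If $X$ is separable and superreflexive, there are $C$ and $\alpha<1$ such that $A_k(X)\le Ck^\alpha$ for all $k$.*

d) *For $1<p<\infty$, the numbers $A_k(L_p[0,1])$ lie between two positive constant multiples of $k^{1-1/\max\{p,2\}}$.*

*In particular, a separable Banach space is superreflexive if and only if $A_k(X)<k$ for some $k$.*

**Proof:** *Upper bounds.* Let $A\ge0$ and suppose that no sequence satisfies $f(x_n)\to c$ and $\limsup m(\varphi_{x_n})\le A\omega$. Then, for some $\varepsilon>0$, we have $m(\varphi_x)\ge A\omega+\varepsilon$ on $\{|f-c|<\varepsilon\}$. By Theorem 1 and Proposition 4 this is impossible for $A=k$. In the situations of Theorem 1 b) and c) it is also impossible for $A=\sqrt k$ and $A=Lk^{1/q}$ respectively.

Passing to an equivalent norm changes $A_k$ by a factor bounded independently of $k$, so Pisier's theorem gives c). The space $L_p$ has a modulus of convexity of power type $\max\{p,2\}$ (see [6]), which gives the upper bound in d).

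*Lower bounds.* By Proposition 6,
$$A_k(X)\ge\inf_{\xi\in S}\Big\|\sum\xi_\nu\zeta_\nu\Big\|$$
for every choice of $a$, $l$ and $(\zeta_\nu)$. Each leaf has $k$ minus signs or $l$ plus signs. Therefore $|\xi|\ge\min\{a\sqrt k,b\sqrt l\}$ on $S$. Apply Dvoretzky's theorem in $X^*$, then let $l\to\infty$, and then let $a\to1$. This gives $A_k(X)\ge\sqrt k$.

For $X=L_p$ with $p\ge2$, take the $\zeta_\nu$ to be disjointly supported unit vectors of the dual space. The same argument gives $A_k(X)\ge k^{1-1/p}$.

Finally, let $X$ be not superreflexive, and let $N$ be the number of leaves. Choose functionals $s_0,\dots,s_N$ of norm one which norm the vectors in (15), and put $x_i^*=(s_i-s_{i-1})/2$. Every sum of consecutive functionals $x_i^*$ has norm at most one, and the matrix $(\langle x_i^*,x_j\rangle)$ tends to the identity as $\delta\to0$. Replacing the $x_j$ by nearby linear combinations, we may assume that this matrix is the identity and that $\|x_j\|\le1+\delta'$, with $\delta'$ as small as we wish.

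Number the leaves lexicographically. The leaves beginning with a word $\nu$ then form an interval $I(\nu)$. For inner words put
$$\zeta_\nu=a\sum_{i\in I(\nu-)}x_i^*-b\sum_{i\in I(\nu+)}x_i^* .$$
Then $\|\zeta_\nu\|\le1$. For the spare coordinate take a unit functional which vanishes on all the $x_j$.

These functionals are linearly independent. Indeed, consider a linear combination in which some inner word has a nonzero coefficient, and start at a shortest such word. Continue to a leaf $e$, appending $-$ when the coefficient of the current word is nonnegative and $+$ otherwise. The combination is then positive at $x_e$.

For every leaf $e$ and every $\xi\in S_e$ we have
$$\Big\langle\sum\xi_\nu\zeta_\nu,\ x_e\Big\rangle\le-\min\{ka^2,lb^2\}.$$
Letting $\delta'\to0$, then $l\to\infty$, and then $a\to1$, we obtain $A_k(X)\ge k$ ■

**Remarks:** 1. In $\ell_2$ the rate in Theorem 1 b) is the best possible for all $k\ge1$, $\omega>0$ and $\sigma>\sqrt k\,\omega$. Let $\sqrt{\sigma^2-k\omega^2}<M<\lambda$. After scaling, the examples above give a function $f$ with a $k$-dimensional minimax value and approximations of defect $\omega$ such that $m(\varphi_x)^2\ge\sigma^2-M^2$ everywhere. Then $f(x)+Mt$ satisfies the assumptions of Theorem 1 on $\ell_2\oplus_2\mathbf R$. If $\lambda$ were a $k$-rate of this function, $\lambda-M$ would be one of $(x,t)\mapsto f(x)$, contrary to Proposition 4.

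2. We do not know whether separability is needed in Theorem 1 b) and c).

The first corollary concerns derivatives which are known only up to an error.

**Corollary 1:** *Let $\varepsilon>0$, let $f:X\to\mathbf R$ have an $\varepsilon$-derivative $g(x)$ at each point $x$, and let $c$ be a $k$-dimensional minimax value of $f$, where $k\ge1$. Then there is a sequence with*
$$f(x_n)\to c,\qquad \limsup\|g(x_n)\|\le(1+2A_k(X))\,\varepsilon .$$
*The resulting factors $1+2\sqrt k$ in $\ell_2$, $1+2k$ in a space which is not superreflexive, and $3$ for $k=1$ in any infinite-dimensional space cannot be improved.*

**Proof:** The function $f$ is continuous, and the estimate follows from Example 1. In the three cases named, Proposition 6 was applied with $\sigma$ arbitrarily close to $A_k(X)$. Letting $\varepsilon\to\frac12$ there, we see that $(\sigma+\varepsilon)/\varepsilon$ comes arbitrarily close to $1+2A_k(X)$ ■

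**Corollary 2:** *Let $X$ be infinite-dimensional and $N>0$. There is a locally Lipschitzian function on $X$ which has a $1$-derivative at every point but is not the sum of a Fréchet differentiable function and an $N$-Lipschitz function.*

**Proof:** For large $k$, Proposition 6 and Dvoretzky's theorem give a function $f$ with a $k$-dimensional minimax value and, at every point, a $1$-derivative of norm at least $2N+2$. Suppose that $f=f_0+u$ with $f_0$ differentiable and $\operatorname{Lip}u\le N$. Then $\|f_0'\|\ge N+1$ everywhere. By Theorem 1 a) with $\omega=0$, the number $N+1$ is a $k$-rate of $f_0$ on $X$. Hence $1$ is a $k$-rate of $f$, contrary to Proposition 4 ■

We end with a sufficient condition for a global minimum. It differs from [18: Prop. 3] in requiring neither semicontinuity of the approximations nor descent towards the candidate point.

**Corollary 3:** *Let $f:X\to\mathbf R$ be continuous, $\bar x\in X$, $\rho>0$ and $\sigma>\omega\ge0$. Assume that*

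a) *$f\ge f(\bar x)$ on $B(\bar x,\rho)$, and $\inf\{f(x)\mid\|x-\bar x\|=\rho\}>f(\bar x)$;*

b) *at each $x$ with $f(x)>f(\bar x)$, the function $f$ has a first order convex approximation $\varphi_x$ of defect $\omega$ with $m(\varphi_x)\ge\sigma$.*

*Then $\bar x$ is a global minimum point of $f$.*

**Proof:** Suppose that $f(x_1)<f(\bar x)$. By a), the paths from $\bar x$ to $x_1$ define a one-dimensional minimax value $c>f(\bar x)$. By Theorem 1 a), the number $\sigma-\omega$ is a $1$-rate on $\{f>f(\bar x)\}$. This contradicts Proposition 4 ■

## REFERENCES

[1] AMBROSETTI, A., and P. H. RABINOWITZ: Dual variational methods in critical point theory and applications. J. Funct. Anal. 14 (1973), 349–381.

[2] AUBIN, J.-P., and I. EKELAND: Applied nonlinear analysis. New York: Wiley 1984.

[3] CHANG, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. 80 (1981), 102–129.

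[4] CLARKE, F. H., and YU. S. LEDYAEV: Mean value inequalities in Hilbert space. Trans. Amer. Math. Soc. 344 (1994), 307–324.

[5] DEGIOVANNI, M., and M. MARZOCCHI: A critical point theory for nonsmooth functionals. Ann. Mat. Pura Appl. (4) 167 (1994), 73–100.

[6] DEVILLE, R., G. GODEFROY and V. ZIZLER: Smoothness and renormings in Banach spaces. Harlow: Longman 1993.

[7] DVORETZKY, A.: Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces (Jerusalem 1960), 123–160.

[8] ELEKES, M.: Level sets of differentiable functions of two variables with non-vanishing gradient. J. Math. Anal. Appl. 270 (2002), 369–382; arXiv:1109.4959.

[9] IOFFE, A. D.: Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions. SIAM J. Control Optim. 17 (1979), 245–250.

[10] IOFFE, A., and E. SCHWARTZMAN: Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. J. Math. Pures Appl. 75 (1996), 125–153.

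[11] JAMES, R. C.: Uniformly non-square Banach spaces. Ann. of Math. 80 (1964), 542–550.

[12] KASHIWARA, M., and P. SCHAPIRA: Sheaves on manifolds. Berlin: Springer-Verlag 1990.

[13] KATRIEL, G.: Mountain pass theorems and global homeomorphism theorems. Ann. Inst. H. Poincaré Anal. Non Linéaire 11 (1994), 189–209.

[14] MICHAEL, E.: Continuous selections II. Ann. of Math. 64 (1956), 562–580.

[15] PISIER, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20 (1975), 326–350.

[16] PISIER, G.: Martingales in Banach spaces. Cambridge: Cambridge University Press 2016.

[17] SCHÄFFER, J. J., and K. SUNDARESAN: Reflexivity and the girth of spheres. Math. Ann. 184 (1970), 163–168.

[18] STUDNIARSKI, M.: Mean value theorem for functions possessing first order convex approximations. Applications in optimization theory. Z. Anal. Anwendungen 4 (1985), 125–132.
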